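\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thmlem}{Lemma}
\newtheorem{thmthm}{Theorem}
\newtheorem{thmasmp}{Assumption}
\theoremstyle{definition}
\newtheorem{thmrem}{Remark}

\def\E{\mathbb{E}}
\def\V{\mathrm{Var}}
\def\mse{\mathrm{MSE}}
\def\OLS{\mathrm{OLS}}
\def\LuPTS{\mathrm{LuPTS}}
\def\bfX{\mathbf{X}}
\def\bfY{\mathbf{Y}}
\def\bfZ{\mathbf{Z}}
\def\bfeps{\boldsymbol{\epsilon}}
\def\cN{\mathcal{N}}
\def\bbR{\mathbb{R}}
\def\htheta{\hat{\theta}}
\def\hA{\hat{A}}
\def\olR{\overline{R}}

\title{Using Mirrored Datasets for a Short Proof of Efficient Learning\\ from Privileged Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that predicts a future outcome from baseline variables may have access, during training only, to the states visited in between. \citet{karlsson2022} showed that in a Gaussian-linear dynamical system, chaining one-step regressions through these states is unbiased and at least as accurate as regressing the outcome directly on the baseline, and they gave exact identities for the gain. We give a short, elementary proof of their theorem. The chained estimate is the plain average of the direct estimates on finitely many mirror images of the dataset, and each image has the same distribution and the same chained estimate as the original. The theorem follows by taking expectations. The argument needs no densities or sampling distributions, and it allows arbitrary noise covariances where the original theorem assumes isotropy.
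\end{abstract}

\section{INTRODUCTION}

Training data for long-term prediction often record more than a model will see once it is deployed. A cohort study, for instance, measures its patients at every visit, while a prognosis has to be made at the first. Exploiting such measurements is a form of \emph{learning using privileged information}~\citep{vapnik2009}. It matters most when samples are few, so guarantees that hold at a fixed sample size are especially useful.

\citet[Theorem~1]{karlsson2022} gave such a guarantee for \emph{learning using privileged time series} (LuPTS), which regresses each state on the previous one and multiplies the coefficients. In a Gaussian-linear system, LuPTS is a Rao-Blackwell improvement~\citep{rao1945,blackwell1947} of ordinary least squares (OLS) on the baseline variables. \citet{jung2022} extended the result to latent systems by reducing it to the original argument.

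That argument starts from a simple idea: reversing the signs of the residuals of a regression changes neither its fit nor its likelihood. The difficulty is that the mirrored state is also the input of the next regression. Karlsson et al.\ therefore analyze the conditional distributions of all later estimates, and then need a second lemma to link the time steps.

\paragraph{Contributions.} We keep the idea of mirroring, but apply the reflection to \emph{the entire future of the series} instead of a single state. The later estimates are then exactly unchanged, and their distributions never enter. Moreover, a projection is the average of the identity and a reflection, so the time steps can be linked by multiplying out one matrix product. This shows that LuPTS is a finite average of copies of OLS (Lemma~\ref{lem:mirror}), from which the full theorem follows (Theorem~\ref{thm:main}). The only property of Gaussian noise that we use, besides its zero mean, is invariance under orthogonal maps.

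\section{PROBLEM SETTING}

A dataset $D=(\bfX_1,\dots,\bfX_T,\bfY)$ holds $m$ independent time series, one per row. The matrix $\bfX_1\in\bbR^{m\times d}$ contains the baseline variables, $\bfX_2,\dots,\bfX_T\in\bbR^{m\times d}$ the privileged states, and $\bfY\in\bbR^{m}$ the outcomes. To treat all steps alike, we write $\bfX_{T+1}\coloneqq\bfY$ and denote the outcome coefficient $\beta\in\bbR^d$ by $A_T$.

\begin{thmasmp}[Gaussian-linear system]\label{asmp:gauss}
For fixed coefficients $A_1,\dots,A_T$,
\begin{equation}\label{eq:system}
\bfX_{t+1}=\bfX_tA_t+\bfeps_{t+1},\qquad t=1,\dots,T,
\end{equation}
where $\bfX_1,\bfeps_2,\dots,\bfeps_{T+1}$ are independent and the rows of $\bfeps_t$ are i.i.d.\ $\cN(0,\Sigma_t)$. The baseline matrix $\bfX_1$ has rank $d$ almost surely, so that OLS is defined. Its distribution is otherwise arbitrary.
\end{thmasmp}

The covariances $\Sigma_t$ may be any positive semidefinite matrices. The theorem of \citet{karlsson2022} concerns the case $\Sigma_t=\sigma_t^2I$. Iterating \eqref{eq:system} gives
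\begin{equation}\label{eq:direct}
\bfY=\bfX_1\theta+\tilde{\bfeps},\qquad \theta\coloneqq A_1\cdots A_T,
\end{equation}
where $\tilde{\bfeps}$ is a linear function of the noise, and hence has mean zero and is independent of $\bfX_1$. An estimate $\htheta$ of $\theta$ is judged by its mean squared error, and by its risk on a test pair $(X_1,Y)$ independent of $D$:
\[
\mse(\htheta)\coloneqq\E_D\big[\|\htheta-\theta\|_2^2\big],\qquad
\olR(\htheta)\coloneqq\E_D\,\E_{X_1,Y}\big[(\htheta^\top X_1-Y)^2\big].
\]

\section{LEARNING USING PRIVILEGED TIME SERIES AS AVERAGING}
\label{sec:learning}

Let $H_t\coloneqq(\bfX_t^\top\bfX_t)^{\dagger}\bfX_t^\top$, where $\dagger$ is the pseudoinverse. Then $\hA_t\coloneqq H_t\bfX_{t+1}$ is the least-squares fit of step $t$, and $P_t\coloneqq\bfX_tH_t$ is the orthogonal projection of $\bbR^m$ onto the column space of $\bfX_t$. The direct estimator and the (non-stationary) LuPTS estimator are\footnote{If some $\bfX_t$ with $t\ge2$ is rank deficient, the choice of least-squares solution does not matter. Every solution satisfies $\bfX_t\hA_t=P_t\bfX_{t+1}$, so $\bfX_1\hA_1\cdots\hA_T=P_1\cdots P_T\bfY$. This determines $\hA_1\cdots\hA_T$ because $\bfX_1$ has rank $d$.}
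\begin{equation}\label{eq:estimators}
\htheta_\OLS\coloneqq H_1\bfY,\qquad
\htheta_\LuPTS\coloneqq\hA_1\cdots\hA_T=H_1P_2\cdots P_T\bfY .
\end{equation}
The last equality only regroups the factors of $(H_1\bfX_2)(H_2\bfX_3)\cdots(H_T\bfY)$. It appears in kernel form in \citet[Algorithm~1]{jung2022}.

\subsection{Variance Reduction Through Mirroring}

Let $Q_t\coloneqq 2P_t-I$ be the reflection in the column space of $\bfX_t$. It is an orthogonal matrix, and $Q_t\bfX_t=\bfX_t$. The \emph{mirror at time $t$} is the map on datasets given by
\[
M_t(D)\coloneqq(\bfX_1,\dots,\bfX_t,\;Q_t\bfX_{t+1},\dots,Q_t\bfX_{T+1}).
\]
For each subset $S=\{t_1<\dots<t_k\}$ of $\{2,\dots,T\}$, we define the mirror image
\[
D_S\coloneqq (M_{t_1}\circ\cdots\circ M_{t_k})(D),\qquad D_\emptyset\coloneqq D,
\]
and let $\htheta_S$ be the OLS estimate computed from $D_S$.

\begin{thmlem}\label{lem:mirror}
Under Assumption~\ref{asmp:gauss}, every $D_S$ has (a) the same distribution as $D$ and (b) the same LuPTS estimate as $D$. Moreover, (c)
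\begin{equation}\label{eq:average}
\htheta_\LuPTS=\frac{1}{2^{T-1}}\sum_{S\subseteq\{2,\dots,T\}}\htheta_S .
\end{equation}
\end{thmlem}

The lemma and the theorem below are proved in full in Appendix~\ref{app:proof}.

\begin{thmrem}
For $T=3$, equation~\eqref{eq:average} comes from $P_2P_3=\frac14(I+Q_2+Q_3+Q_2Q_3)$. LuPTS regresses the four vectors $\bfY$, $Q_2\bfY$, $Q_3\bfY$ and $Q_2Q_3\bfY$ on $\bfX_1$ and averages the results, whereas OLS uses only the first. The privileged states thus supply further outcome vectors that are statistically as good as the observed one.
\end{thmrem}

We now state the result of \citet{karlsson2022}. For a vector, $\V$ denotes the sum of the variances of its coordinates. A variance is $+\infty$ when the second moment is infinite. We write the identities as sums, so that they hold in $[0,\infty]$ with no moment condition on the baseline.

\begin{thmthm}\label{thm:main}
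Under Assumption~\ref{asmp:gauss}, LuPTS is unbiased, $\E[\htheta_\LuPTS\mid\bfX_1]=\theta$, and
\begin{align}
\mse(\htheta_\OLS)&=\mse(\htheta_\LuPTS)+\E_D\big[\V(\htheta_\OLS\mid\htheta_\LuPTS)\big],\label{eq:mse}\\
\olR(\htheta_\OLS)&=\olR(\htheta_\LuPTS)+\E_{D,X_1}\big[\V(\htheta_\OLS^\top X_1\mid\htheta_\LuPTS)\big],\label{eq:risk}
\end{align}
where the test point $X_1$ is held fixed in the last variance. In particular, neither the MSE nor the risk of LuPTS exceeds that of OLS.
\end{thmthm}

Moving the variance terms to the other side gives the original formulation. By the tower property, $\E[\htheta_\LuPTS]=\theta$ whenever this mean exists, and by Lemma~\ref{lem:mirror} it exists whenever the mean of $\htheta_\OLS$ does. The original statement needs the same proviso: for $m=d=1$, a standard normal baseline and positive noise variances, both estimators equal $\bfY/\bfX_1$, which is Cauchy distributed.

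\subsection{Relation To The Original Proof}

The matrix $Q_t\bfX_{t+1}$ equals $\bfX_t\hA_t-(\bfX_{t+1}-\bfX_t\hA_t)$, so it is the mirrored state of \citet{karlsson2022}. The two proofs differ in what they do with it.

\paragraph{Later Estimates.} The original proof changes one state and integrates out its successors. It must then show that the joint conditional distribution of the later estimates is unaffected. This takes Bayes' formula, conditional independences among the estimates, sampling distributions of least squares under random designs, and a recursion for Gram matrices. Here the successors are reflected too, and it suffices that orthogonal maps preserve inner products.

\paragraph{Linking The Time Steps.} The original proof next factorizes the distribution of the data given the estimates, and evaluates an iterated integral backwards in time. Here this is replaced by \eqref{eq:average}, an algebraic identity valid for each dataset.

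\paragraph{Anisotropic Noise.} The original proof treats isotropic noise and outlines, in a remark, the changes needed for unequal variances. Our proof is the same for every covariance, because $Q_t$ acts on samples while $\Sigma_t$ acts on features. It is also unchanged if the dimension of the state varies with $t$.

\section{RELATED WORK}

Theorem~\ref{thm:main}, for isotropic noise, and the idea of mirroring residuals are due to \citet{karlsson2022}. The only later proof of which we are aware is that of \citet{jung2022}, who treat latent states and kernels and reuse the original argument when the feature dimension is at most the sample size. To our knowledge, the representation \eqref{eq:average} and the proof based on it are new.

That intermediate variables can sharpen a regression estimate was observed much earlier by \citet{cox1960}. In causal inference, \citet{gupta2021} compute variances for small Gaussian models with mediators, and \citet{guo2022} prove that recursive least squares is asymptotically efficient among regular estimators based on the sample covariance. In forecasting, recursive and direct predictors are compared asymptotically by \citet{ing2003} and \citet{somalwar2026}. Theorem~\ref{thm:main} is instead an exact finite-sample statement for chains of any length.

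Averaging identically distributed copies of an estimator is a classical way to reduce variance. It underlies antithetic variates~\citep{hammersley1956}, and \citet{chen2020} use it to explain data augmentation as a form of Rao-Blackwellization. Our passage from Lemma~\ref{lem:mirror} to Theorem~\ref{thm:main} is an instance of this principle. Reflecting a whole path after a given time is likewise familiar from the reflection principle for random walks. What we add is the choice of data-dependent reflections whose average turns OLS into LuPTS.

\section{DISCUSSION}

We derived the efficiency of LuPTS from one observation: it is an average of OLS estimates on mirror images of the data. The $2^{T-1}$ images are a device of the proof and never have to be computed.

The argument shares the limits of the theorem. It needs linear Markov dynamics and noise whose distribution survives orthogonal mixing of the samples, so it says nothing about misspecified systems. Nor does it cover the stationary variant of LuPTS, which pools transitions over time and is not given by the product of projections in \eqref{eq:estimators}.

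\appendix

\section{PROOF OF THEOREM~\ref{thm:main}}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Statements (a) and (b) are preserved under composition of maps, so it is enough to check them for a single mirror $M_t$.

\medskip\noindent\textbf{Statement (a).}
We have $Q_t\bfX_t=\bfX_t$, and \eqref{eq:system} gives
\[
Q_t\bfX_{s+1}=(Q_t\bfX_s)A_s+Q_t\bfeps_{s+1},\qquad s\ge t.
\]
Thus $M_t(D)$ is the dataset that the system generates when each $\bfeps_s$ with $s>t$ is replaced by $Q_t\bfeps_s$. Given $\bfX_1,\dots,\bfX_t$, the orthogonal matrix $Q_t$ is fixed, and these $\bfeps_s$ are independent, each distributed as $\bfZ\Sigma_s^{1/2}$ for a matrix $\bfZ$ of i.i.d.\ standard normal entries. Since $Q_t\bfZ$ is distributed as $\bfZ$, the replacement does not change the distribution of the dataset.

\medskip\noindent\textbf{Statement (b).}
The fit $\hA_s$ is a function of $\bfX_s^\top\bfX_s$ and $\bfX_s^\top\bfX_{s+1}$. For $s<t$, the mirror leaves $\bfX_s$ and $\bfX_{s+1}$ alone. For $s\ge t$, it multiplies both by the orthogonal matrix $Q_t$ (at $s=t$, because $\bfX_t=Q_t\bfX_t$). Either way, $\hA_s$ is unchanged.

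\medskip\noindent\textbf{Statement (c).}
In $D_S$ the latest mirror is applied first, and no mirror alters earlier states, so each $M_{t_i}$ uses the reflection $Q_{t_i}$ of the original dataset. Hence $D_S$ has baseline $\bfX_1$ and outcome $Q_{t_1}\cdots Q_{t_k}\bfY$, and $\htheta_S=H_1Q_{t_1}\cdots Q_{t_k}\bfY$. Multiplying out \eqref{eq:estimators},
\[
\htheta_\LuPTS=H_1\,\frac{I+Q_2}{2}\cdots\frac{I+Q_T}{2}\,\bfY=\frac{1}{2^{T-1}}\sum_S\htheta_S .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:direct}, $\htheta_\OLS=\theta+H_1\tilde{\bfeps}$ has mean $\theta$ given $\bfX_1$. So does each $\htheta_S$, since $D_S$ has the same distribution and baseline as $D$. So does their average, $\htheta_\LuPTS$.

By (a) and (b), each pair $(\htheta_S,\htheta_\LuPTS)$ is distributed as $(\htheta_\OLS,\htheta_\LuPTS)$. Fix $x\in\bbR^d$ and $y\in\bbR$, and condition on $\htheta_\LuPTS$. The variables $\htheta_S^\top x$ then all have the distribution of $\htheta_\OLS^\top x$, and by (c) their average is the constant $\htheta_\LuPTS^\top x$. If this distribution has a finite second moment, its mean must be that constant, and therefore
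\[
\E\big[(\htheta_\OLS^\top x-y)^2\mid\htheta_\LuPTS\big]
=(\htheta_\LuPTS^\top x-y)^2+\V(\htheta_\OLS^\top x\mid\htheta_\LuPTS).
\]
If the second moment is infinite, so are both sides. Now take expectations over $D$. Letting $x$ be the $j$th coordinate vector and $y=\theta^\top x$, and summing over $j$, gives \eqref{eq:mse}. Integrating $(x,y)$ over the distribution of the test pair gives \eqref{eq:risk}; the order of integration is immaterial because all terms are non-negative.
\end{proof}

\end{document}
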